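\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\begin{frontmatter}

\title{Phase Retrieval of Analytic Signals from Finitely Many Morlet Wavelet Magnitudes per Dyadic Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mallat and Waldspurger asked when an analytic signal is determined, up to a global phase, by the modulus of its wavelet transform along a geometric sequence of scales. They proved uniqueness for Cauchy wavelets. We prove it for the Morlet wavelet, and for a class of wavelets defined by explicit conditions at zero and at high frequency. No bandlimit, smoothness or decay of the signal is assumed. Moreover, finitely many samples per scale suffice, and they may all be taken at fine scales in one arbitrarily short time interval. For the Morlet wavelet, any samples with gaps $O(a^2)$ at scale $a$ will do. The result holds for all square-integrable signals whose negative frequencies decay exponentially. The proof continues the measured magnitudes into the complex plane, where they couple the singularities of a signal to the values of its holomorphic extension.
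\end{abstract}

\end{frontmatter}

\section{Introduction}

The wavelet transform of $f\in L^2(\R)$ with respect to $\psi\in L^2(\R)$ is
\[
\W_\psi f(b,a)=a^{-1/2}\int_\R f(x)\overline{\psi\Bigl(\frac{x-b}{a}\Bigr)}\,dx,\qquad b\in\R,\ a>0.
\]
In audio processing and in scattering networks, the scale runs through a geometric sequence and only the modulus of the transform is kept. A standard choice of $\psi$ is the Morlet wavelet
\begin{equation}\label{eq:morlet}
\psi(x)=\pi^{-1/4}\bigl(e^{it_0x}-e^{-t_0^2/2}\bigr)e^{-x^2/2},\qquad t_0\in\R\setminus\{0\},
\end{equation}
or its positive-frequency part. Wavelet phase retrieval asks whether these data determine $f$ up to a global phase.

In 2015, Mallat and Waldspurger \cite{MW} formulated this problem and solved it for analytic signals and Cauchy wavelets. Their proof uses the fact that all scales of a Cauchy transform are sections of one holomorphic function, which is false for the Morlet transform. In 2017, Waldspurger \cite{Wa} gave a reconstruction algorithm that works well for Morlet wavelets and conjectured well-posedness for generic wavelet families. Sign retrieval with real wavelets was studied in \cite{ADGT,ABW2}. In 2023, Alaifari, Bartolucci and Wellershoff \cite{ABW1} recovered real bandlimited signals from fine-scale samples for a class of wavelets containing \eqref{eq:morlet}. In 2026, Liu, Ning, Wu and Zhang \cite{LNWZ} recovered complex bandlimited signals from a Morlet wavelet together with a companion wavelet, and asked whether the companion can be omitted. Also in 2026, F\"uhr \cite{Fu} proved that there exist wavelets whose full continuous transform does phase retrieval on $L^2$. As far as we know, the literature contains no solution of the problem of \cite{MW}, with discrete scales and arbitrary analytic signals, for the Morlet wavelet.

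In this paper we solve that problem in a stronger, sampled form. A special case of our main result, Theorem \ref{thm:main}, says that the Morlet magnitudes
\begin{equation}\label{eq:example}
|\W_\psi f(4^{-j}m,2^{-j})|,\qquad m=0,1,\dots,4^j,\quad j\ge j_0,
\end{equation}
determine every analytic signal $f\in L^2(\R)$ up to a global phase, whatever the value of $j_0$. The theorem allows any dilation factor, any time interval and irregular samples. It applies to every wavelet whose Fourier transform has a nondegenerate expansion at the origin and a regular, faster than exponential decay at $+\infty$. Its signal class also contains all bandlimited functions, so no companion wavelet is needed for them either.

The proof has three steps. First, counting zeros turns equality of the samples into an approximate reflection identity on a fixed complex disc. Such identities are classical in phase retrieval \cite{Ak,MW}, and zero counting was used for Gabor samples in \cite{GL}. Second, if the two signals are smooth on some interval, we expand the transform at fine scales, as in \cite{ABW1} but to one more order. Third, if they are nowhere smooth, we evaluate the identity below the real axis. There the Morlet transform at scale $a$ becomes a wave packet transform, in the sense of \cite{CF}, at frequencies of order $a^{-2}$. Each singularity is then seen by many scales at once. This forces a fixed meromorphic function to repeat a value along a geometric sequence above every point of an interval, and we show that such a function is constant. The third step is the main new ingredient.

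The paper is organized as follows. Section 2 introduces the signals and wavelets and proves three auxiliary lemmas. Section 3 studies the measurements off the real axis. Section 4 proves the main theorem and compares it with earlier results. Section 5 concludes.

\section{Preliminaries}

\subsection{Basic notation and definitions}

$\bullet$ We use the Fourier transform $\widehat f(\xi)=(2\pi)^{-1/2}\int_\R f(x)e^{-ix\xi}\,dx$. By Plancherel's theorem,
\begin{equation}\label{eq:W}
\W_\psi f(b,a)=a^{1/2}\int_\R\widehat f(\xi)\overline{\widehat\psi(a\xi)}e^{ib\xi}\,d\xi .
\end{equation}

$\bullet$ We write $f\sim g$ if $f=\lambda g$ for some $\lambda\in\C$ with $|\lambda|=1$.

$\bullet$ The analytic part $f_+$ of $f$ is defined by $\widehat{f_+}=\widehat f\,\mathbf 1_{(0,\infty)}$. We call $f$ an \emph{analytic signal} if $f=f_+$. For a real number $\xi$, we put $\xi_+=\max(\xi,0)$.

$\bullet$ Our signal class is
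\[
\mathcal E=\Bigl\{f\in L^2(\R):\int_{-\infty}^0|\widehat f(\xi)|^2e^{\varepsilon|\xi|}\,d\xi<\infty\text{ for some }\varepsilon>0\Bigr\}.
\]
It contains all analytic signals and all bandlimited signals in $L^2(\R)$.

$\bullet$ The Schwartz space is $\mathcal S$, and $\langle\cdot,\cdot\rangle$ is its bilinear pairing with $\mathcal S'$. By the Banach--Steinhaus theorem, $w_n\to w$ in $\mathcal S'$ and $\phi_n\to\phi$ in $\mathcal S$ imply $\langle w_n,\phi_n\rangle\to\langle w,\phi\rangle$.

$\bullet$ For $v,w\in\C^2$ we put $v\wedge w=v_1w_2-v_2w_1$. Transforms of $\C^2$-valued functions are taken componentwise.

\begin{definition}\label{def:class}
Let $\gamma>1$. A function $\psi\in L^2(\R)$ belongs to $\mathcal M_\gamma$ if $\overline{\widehat\psi}=HM$, where
\[
H(\xi)=\xi^\beta\quad(\xi>0),\qquad H(\xi)=\kappa|\xi|^\beta\quad(\xi<0)
\]
for some $\beta\ge0$ and $\kappa\in\C$, and where $M\in\mathcal S$ has the following properties.
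\begin{itemize}
\item[(W1)] $M(0)\ne0$ and $\re\bigl(M'(0)/M(0)\bigr)\neq0$.
\item[(W2)] For large $\xi>0$ we have $M=e^{-\varphi}$ with $\varphi$ smooth. There is $c\in\C$ with $\re c>0$ such that, as $\xi\to+\infty$,
\[
\xi^{2-\gamma}\varphi''(\xi)\to(\gamma-1)c,\qquad \varphi^{(k)}(\xi)=O(\xi^{\gamma-k})\quad(k\ge3).
\]
\end{itemize}
\end{definition}

Put $c_0=\re c$. Integrating (W2) gives
\begin{equation}\label{eq:phi}
\varphi'(\xi)=(c+o(1))\xi^{\gamma-1},\qquad \varphi(\xi)=(c+o(1))\xi^\gamma/\gamma .
\end{equation}
Hence, for every $k\ge0$ and $0<\eta<1$,
\begin{equation}\label{eq:Mbound}
|M^{(k)}(\xi)|\le C_{k,\eta}\exp\bigl(-(1-\eta)c_0\xi_+^\gamma/\gamma\bigr),\qquad \xi\in\R .
\end{equation}

\begin{example}\label{ex}
For the Morlet wavelet \eqref{eq:morlet} we take $H(\xi)=\xi$ and
\[
M(\xi)=\pi^{-1/4}e^{-t_0^2/2}\,e^{-\xi^2/2}\,\frac{e^{t_0\xi}-1}{\xi}.
\]
Then $M'(0)/M(0)=t_0/2$. Up to an additive constant,
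\[
\varphi(\xi)=\xi^2/2-(t_0)_+\xi+\log\xi-\log\bigl(1-e^{-|t_0|\xi}\bigr).
\]
Thus $\psi\in\mathcal M_2$ for every $t_0\ne0$. Taking $\kappa=0$ shows that $\psi_+\in\mathcal M_2$.

In the same way, the chirped wavelets $\widehat\psi(\xi)=e^{-s\xi^2/2}(e^{st_0\xi}-1)$ with $\re s>0$ belong to $\mathcal M_2$. The wavelets $\widehat\psi(\xi)=\xi_+^\beta e^{-(\xi-t_0)^{2n}}$, with $\beta>0$ and $n=1,2,\dots$, belong to $\mathcal M_{2n}$. Finally, membership is preserved when any function in $C_c^\infty(0,\infty)$ is added to $\widehat\psi$, so the shape of the pass band plays no role.
\end{example}

\subsection{Auxiliary results}

We shall work with scalar or $\C^2$-valued measurable functions $u$ such that, for some $K,\varepsilon>0$,
\begin{equation}\label{eq:u}
\int_0^\infty|u(\xi)|(1+\xi)^{-K}d\xi+\int_{-\infty}^0|u(\xi)|e^{\varepsilon|\xi|}d\xi<\infty .
\end{equation}
With $u$ we associate the tempered distribution $T$ given by $\widehat T=\sqrt{2\pi}\,u$, and its holomorphic extension
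\[
A(z)=\int_\R u(\xi)e^{iz\xi}\,d\xi,\qquad z\in S:=\{0<\im z<\varepsilon\}.
\]
The first lemma is standard.

\begin{lemma}\label{lem:boundary}
If $u$ satisfies \eqref{eq:u} and $T$ vanishes on an open interval, then $u=0$.
\end{lemma}
\begin{proof}
Choose $0\ne\theta\in C_c^\infty(\R)$ with support so small that $T*\theta$ vanishes on an interval. The function $\int u(\xi)\widehat\theta(\xi)e^{iz\xi}d\xi$ is holomorphic on $S$ and continuous on $S\cup\R$. On $\R$ it is a multiple of $T*\theta$. By Schwarz reflection it vanishes identically. Thus $u\widehat\theta=0$, and $\widehat\theta\neq0$ almost everywhere.
\end{proof}

Singularities can be detected by wave packets of frequency $\omega$ and bandwidth $\sqrt\omega$; see \cite{CF} and \cite[Chapter 3]{Fo}. We need a version of this principle that produces a nonzero limit.

\begin{lemma}[Wave packets at a singularity]\label{lem:packet}
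Let $u$ satisfy \eqref{eq:u}, and suppose that $T$ is not $C^\infty$ on the bounded open interval $J$. Then there are real numbers $\omega_n\to+\infty$, $x_n\to x\in\overline J$, $N>0$ and $\nu_n\ge\omega_n^{-N}$ such that
\begin{equation}\label{eq:wn}
w_n(t)=\nu_n^{-1}\,u(\omega_n+\sqrt{\omega_n}\,t)\,e^{ix_n\sqrt{\omega_n}\,t}
\end{equation}
converges in $\mathcal S'$ to a nonzero limit.
\end{lemma}
\begin{proof}
Fix a real $\chi\in C_c^\infty(-1,1)$ with $\int\chi=1$, and put
\[
Vw(r,s)=\langle w,\chi(\cdot-r)e^{is\,\cdot}\rangle .
\]
For $\Omega=2^4,2^5,\dots$, let $u_\Omega(t)=u(\sqrt\Omega\,t)$ and $B_\Omega=[\sqrt\Omega/4,4\sqrt\Omega]\times\sqrt\Omega\,J$.

\emph{Step 1: a polynomial lower bound.} Suppose that $\sup_{B_\Omega}|Vu_\Omega|=O(\Omega^{-N})$ for every $N$. Consider
\[
T_\Omega(x):=\sqrt\Omega\int_{\sqrt\Omega/4}^{4\sqrt\Omega}Vu_\Omega(r,\sqrt\Omega\,x)\,dr=\int_\R u(\xi)b_\Omega(\xi)e^{ix\xi}\,d\xi .
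\]
Here $b_\Omega(\xi)=\int_{\sqrt\Omega/4}^{4\sqrt\Omega}\chi(\xi/\sqrt\Omega-r)\,dr$ is uniformly bounded, is supported in $[0,5\Omega]$, and equals $1$ on $[\Omega/2,2\Omega]$. Thus $T_\Omega=O(\Omega^K)$ on $\R$, and $T_\Omega=O(\Omega^{-N})$ on $J$ for every $N$.

Take $\theta\in C_c^\infty(1/2,2)$ with $\sum_{j\in\mathbb Z}\theta(2^{-j}\xi)=1$ for $\xi>0$. The function $\int u(\xi)\theta(\xi/\Omega)e^{ix\xi}d\xi$ is the convolution of $T_\Omega$ with $\Omega\,k(\Omega\,\cdot)$ for a fixed $k\in\mathcal S$. Hence it and all its derivatives are $O(\Omega^{-N})$ on compact subsets of $J$, for every $N$. The sum of these functions over $\Omega$ is therefore smooth on $J$. The rest of $T$ has spectrum bounded above, so it is smooth by \eqref{eq:u}. This contradicts the hypothesis.

We conclude that there is $N>0$ such that, for infinitely many $\Omega$, some $P_\Omega\in B_\Omega$ satisfies $|Vu_\Omega(P_\Omega)|\ge\Omega^{-N}$.

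\emph{Step 2: choice of a peak.} By \eqref{eq:u}, $|Vu_\Omega(r,s)|\le C\Omega^{K/2}(1+|r|)^K$. Therefore
\[
|Vu_\Omega(P)|\le C\Omega^{K}(1+|P-P_\Omega|)^K,\qquad P\in\R^2 .
\]
Put $L=K+4(N+K)$. The continuous function $|Vu_\Omega(P)|(1+|P-P_\Omega|)^{-L}$ tends to zero at infinity, so it attains its maximum at some $P^*=(r^*,s^*)$. Let $\nu=|Vu_\Omega(P^*)|$. Comparison with $P=P_\Omega$ gives
\[
\nu\ge\Omega^{-N},\qquad |P^*-P_\Omega|\le C\Omega^{1/4}.
\]
Maximality and the triangle inequality give $|Vu_\Omega(P)|\le\nu(1+|P-P^*|)^L$. Hence $\widetilde w_\Omega(t)=\nu^{-1}u_\Omega(r^*+t)e^{is^*t}$ satisfies
\[
|V\widetilde w_\Omega(P)|\le(1+|P|)^L,\qquad |\langle\widetilde w_\Omega,\chi\rangle|=1 .
\]

\emph{Step 3: passage to the limit.} The operator $V$ maps $\mathcal S$ continuously into $\mathcal S(\R^2)$, and for $w\in\mathcal S'$ and $\phi\in\mathcal S$ one has
\[
\langle w,\phi\rangle=\frac{1}{2\pi\|\chi\|_2^2}\iint Vw(r,s)\,V\phi(r,-s)\,dr\,ds;
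\]
see \cite[Section 11.2]{Gr}. So the $\widetilde w_\Omega$ are equicontinuous on the separable space $\mathcal S$, and a subsequence converges in $\mathcal S'$. The limit does not annihilate $\chi$.

Put $\omega=\sqrt\Omega\,r^*$ and $x=s^*/\sqrt\Omega$. Along a further subsequence, $\omega/\Omega$ converges to a point of $[1/4,4]$ and $x$ converges to a point of $\overline J$. The functions $\widetilde w_\Omega(\sqrt{\omega/\Omega}\,t)$ have the form \eqref{eq:wn} and a nonzero limit. It remains to replace $N$ by $N+1$.
\end{proof}

The next lemma is the rigidity statement on which the main theorem rests.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $A=(A_1,A_2):S\to\C^2$ be holomorphic, let $0<\sigma<1$, and let $\im\alpha>0$. Suppose that for every $x$ in a nondegenerate real interval there is $\zeta_x\in S\cap\alpha\R_+$ with
\begin{equation}\label{eq:chain}
A(x+\sigma^k\zeta_x)\wedge A(x+\zeta_x)=0,\qquad k=0,1,2,\dots
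\end{equation}
Then $A_1$ and $A_2$ are linearly dependent.
\end{lemma}
\begin{proof}
Suppose not. Then $R=A_1/A_2$ is a nonconstant meromorphic function, and the zeros of $A_2$ and of $R'$ form a countable set. The rays $x+\alpha\R_+$ are pairwise disjoint, so uncountably many of them miss this set. For the corresponding $x$, the value $R(x+\sigma^k\zeta_x)$ does not depend on $k$.

An uncountable subset of $\C^2$ contains one of its accumulation points. We can therefore choose distinct such points $x_0,x_1,\dots$ with $(x_n,\zeta_{x_n})\to(x_0,\zeta_{x_0})$. Put $v_n=R(x_n+\zeta_{x_n})$, so that $v_n\to v_0$. On a small disc $\Delta$ about $v_0$, let $\lambda_0,\lambda_1:\Delta\to S$ be the local inverses of $R$ with
\[
\lambda_0(v_0)=x_0+\zeta_{x_0},\qquad\lambda_1(v_0)=x_0+\sigma\zeta_{x_0}.
\]
Define holomorphic functions on $\Delta$ by
\[
\zeta=\frac{\lambda_0-\lambda_1}{1-\sigma},\qquad z=\lambda_0-\zeta .
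\]
For $n=0$ and for all large $n$, we have $z(v_n)=x_n$ and $\zeta(v_n)=\zeta_{x_n}$. In particular, $z$ is nonconstant and $v_n\neq v_0$ for large $n$. Shrink $\Delta$ so that $\im\zeta>0$ on it.

Near $v_0$, the function $z-x_0$ is a positive integer power of a local coordinate. Hence there is an arc $\Gamma\subset\Delta$ from $v_0$ to a point $v_*\ne v_0$ such that $\im z>0$ on $\Gamma\setminus\{v_0\}$. For every $k\ge0$,
\[
0<\im(z+\sigma^k\zeta)\le\im\lambda_0<\varepsilon\quad\text{on }\Gamma .
\]
Thus the function
\[
v\longmapsto(A_1-vA_2)\bigl(z(v)+\sigma^k\zeta(v)\bigr)
\]
is holomorphic on a connected neighborhood of $\Gamma$. It vanishes at $v_n$ for all large $n$, and hence it vanishes at $v_*$.

So $A_1-v_*A_2$ vanishes at the distinct points $z(v_*)+\sigma^k\zeta(v_*)$, $k\ge0$. They converge to $z(v_*)$, which lies in $S$. Therefore $A_1=v_*A_2$, a contradiction.
\end{proof}

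\section{Wavelet Measurements off the Real Axis}

From now on $\psi\in\mathcal M_\gamma$, and
\[
p=\frac{\gamma}{\gamma-1},\qquad a_j=a_0q^{-j}\quad(j\ge0),
\]
where $a_0>0$ and $q>1$. We fix a bounded open interval $I$, a number $D>0$ and sets $\Lambda_j\subset\R$ such that
\begin{equation}\label{eq:gaps}
\Lambda_j\text{ meets every closed subinterval of }I\text{ of length }Da_j^{\,p}.
\end{equation}
The sets $\Lambda_j$ may be finite, with $O(a_j^{-p})$ elements.

Let $f,g\in\mathcal E$ satisfy
\begin{equation}\label{eq:data}
|\W_\psi f(b,a_j)|=|\W_\psi g(b,a_j)|,\qquad b\in\Lambda_j,\quad j\ge0 .
\end{equation}
Put $u=(H\widehat f,H\widehat g)$. By the Cauchy--Schwarz inequality, \eqref{eq:u} holds with $K=\beta+1$ and some $\varepsilon>0$. Let $T$ and $A$ be associated with $u$ as in Section 2.2, and define
\[
F_a(z)=\int_\R u(\xi)M(a\xi)e^{iz\xi}\,d\xi .
\]
By \eqref{eq:Mbound}, $F_a=(F_{a,1},F_{a,2})$ is holomorphic for $\im z<\varepsilon$. By \eqref{eq:W},
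\[
\bigl(\W_\psi f(b,a),\W_\psi g(b,a)\bigr)=a^{\beta+1/2}F_a(b),\qquad b\in\R .
\]
Dominated convergence shows that, as $a\to0$,
\begin{equation}\label{eq:limit}
F_a\to M(0)A\ \text{ locally uniformly on }S,\qquad F_a|_\R\to M(0)T\ \text{ in }\mathcal S' .
\end{equation}
The function
\[
E_a(z)=F_{a,1}(z)\overline{F_{a,1}(\bar z)}-F_{a,2}(z)\overline{F_{a,2}(\bar z)}
\]
is holomorphic for $|\im z|<\varepsilon$, and \eqref{eq:data} says that $E_{a_j}$ vanishes on $\Lambda_j$.

\begin{lemma}[From samples to a disc]\label{lem:disc}
There are $\delta>0$ and an open disc $U$, with center $x_0\in I$ and radius $\rho<\varepsilon$, such that
\[
\sup_U|E_{a_j}|\le\exp(-\delta a_j^{-p})\quad\text{for all large }j .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:Mbound}, there is $d>0$ with $|M(\xi)|\le Ce^{-2d\xi^\gamma}$ for $\xi\ge0$. Let $0<r\le\varepsilon/2$ and $0<a\le1$. For $\xi\ge0$ we have
\[
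r\xi\le d(a\xi)^\gamma+C_1(r/a)^p,\qquad (1+\xi)^Ke^{-d(a\xi)^\gamma}\le Ca^{-K}.
\]
The first estimate is Young's inequality, and $C_1$ depends only on $d$ and $\gamma$. Together with \eqref{eq:u}, these bounds give
\begin{equation}\label{eq:growth}
|E_a(z)|\le Ca^{-2K}\exp(2C_1r^pa^{-p}),\qquad|\im z|\le r .
\end{equation}
Let $x_0$ be the midpoint of $I$. Since $p>1$, we can fix $r\le\varepsilon/2$ so small that $[x_0-r,x_0+r]\subset I$ and $2C_1r^p\le r/(16D)$. Let $U$ be the disc about $x_0$ of radius $\rho=r/4$.

By \eqref{eq:gaps}, for large $j$ the function $E_{a_j}$ has at least $ra_j^{-p}/(4D)$ distinct zeros in $U$. A Blaschke factor of the disc $|z-x_0|<r$ whose zero lies in $U$ has modulus at most
\[
\frac{r^2/2}{r^2-r^2/16}=\frac{8}{15}<e^{-1/2}
\]
on $U$. Divide $E_{a_j}$ by these factors and apply the maximum principle with \eqref{eq:growth}. We obtain
\[
\sup_U|E_{a_j}|\le Ca_j^{-2K}\exp\Bigl(\frac{r}{16D}a_j^{-p}-\frac{r}{8D}a_j^{-p}\Bigr).
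\]
The lemma follows with $\delta=r/(32D)$.
\end{proof}

Below the real axis, the multiplier $M(a\xi)$ is tilted by a growing exponential. The next lemma shows that the result is asymptotically a Gaussian wave packet.

\begin{lemma}[Gaussian limit]\label{lem:gauss}
Let $a\to0$ and $\omega\to+\infty$ along sequences with $a^\gamma\omega^{\gamma-1}\to\tau\in(0,\infty)$. Put $y=a\varphi'(a\omega)$ and
\[
\Phi_{a,\omega}(t)=\frac{M(a\omega+a\sqrt\omega\,t)}{M(a\omega)}\,e^{y\sqrt\omega\,t}.
\]
Then
\begin{equation}\label{eq:y}
y\to c\tau,\qquad \omega^{-1}\log|M(a\omega)e^{y\omega}|\to c_0\tau/p>0,
\end{equation}
and $\Phi_{a,\omega}(t)\to e^{-(\gamma-1)c\tau t^2/2}$ in $\mathcal S$.
\end{lemma}
\begin{proof}
Put $X=a\omega$. Then $X^\gamma/\omega\to\tau$, so $X\to\infty$. Since $y\omega=X\varphi'(X)$, the limits \eqref{eq:y} follow from \eqref{eq:phi}. A bounded sequence in $\mathcal S$ that converges pointwise converges in $\mathcal S$. It is therefore enough to prove pointwise convergence and boundedness. Write $v=1+t/\sqrt\omega$.

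For $v\ge1/2$ we have $\Phi_{a,\omega}=e^{-h}$, where
\[
h(t)=\varphi(Xv)-\varphi(X)-X\varphi'(X)(v-1).
\]
Here $h(0)=h'(0)=0$. By (W2), uniformly for $v\ge1/2$,
\[
h''(t)=(\gamma-1)(c\tau+o(1))v^{\gamma-2},\qquad |h^{(k)}(t)|\le C_k\omega^{1-k/2}v^{\gamma-k}\quad(k\ge2).
\]
This gives the pointwise limit, and it bounds each derivative of $h$ by a fixed polynomial in $|t|$. It also shows that, for large $\omega$, $\re h$ is convex and $\re h''\ge d_1>0$ on $[-1,1]$. Hence $\re h(t)\ge d_1(|t|-1)$, and all Schwartz seminorms are uniformly bounded on this range of $t$.

For $v\le1/2$, let $\vartheta(v)=v-1-(v_+^\gamma-1)/\gamma$. By \eqref{eq:phi}, \eqref{eq:Mbound} and the Leibniz rule, for each fixed $\eta\in(0,1)$ and large $\omega$,
\[
|\Phi_{a,\omega}^{(k)}(t)|\le C_{k,\eta}\,\omega^{k}\exp\Bigl(c_0X^\gamma\bigl[(1-\eta)\vartheta(v)+2\eta/\gamma\bigr]\Bigr).
\]
The function $\vartheta$ is concave, with $\vartheta(1)=0$ and $\vartheta(1/2)<0$. Thus $\vartheta(v)\le2\vartheta(1/2)(1-v)$ for $v\le1/2$. If $\eta$ is small enough, the exponent is therefore at most $-d_2\omega(1-v)=-d_2\sqrt\omega\,|t|$ for some $d_2>0$. Since $\omega\le4t^2$ on this range, the Schwartz seminorms are uniformly bounded here as well.
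\end{proof}

\section{Phase Retrieval from Fine-Scale Samples}

We keep the notation of Section 3 and assume \eqref{eq:data} in the next two lemmas. They treat complementary cases.

\begin{lemma}[The smooth case]\label{lem:smooth}
If $T$ is $C^\infty$ on some open interval $J\subset U\cap\R$, then $u_1$ and $u_2$ are linearly dependent.
\end{lemma}
\begin{proof}
Write $M(\xi)=\int k(t)e^{-it\xi}dt$ with $k\in\mathcal S$. On $\R$, the function $F_a$ is the convolution of $T$ with $a^{-1}k(\cdot/a)$. Fix $x\in J$, and split $T$ into a $C_c^\infty$ function and a tempered distribution vanishing near $x$. The second part contributes $O(a^N)$ for every $N$. Taylor's formula for the first part gives
\[
F_a(x)=M(0)\bigl(T(x)-ia\mu T'(x)\bigr)+O(a^2),\qquad\mu=M'(0)/M(0).
\]
Put $Y=T_1'\overline{T_1}-T_2'\overline{T_2}$. Then
\[
|M(0)|^{-2}E_a(x)=|T_1(x)|^2-|T_2(x)|^2+2a\im\bigl(\mu Y(x)\bigr)+O(a^2).
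\]
By Lemma \ref{lem:disc}, $|T_1|^2=|T_2|^2$ and $\im(\mu Y)=0$ on $J$. Differentiating the first identity gives $\re Y=0$. The second then reads $\re\mu\cdot\im Y=0$, so $Y=0$ by (W1).

Either $T_1=T_2=0$ on $J$, or there is a subinterval on which $|T_1|=|T_2|>0$. On such a subinterval $T_1'/T_1=T_2'/T_2$, so $T_1/T_2$ is constant. In both cases a nontrivial linear combination of $T_1$ and $T_2$ vanishes on an interval, and Lemma \ref{lem:boundary} applies.
\end{proof}

\begin{lemma}[The nowhere smooth case]\label{lem:rough}
If $T$ is not $C^\infty$ on any open subinterval of $U\cap\R$, then $u_1$ and $u_2$ are linearly dependent.
\end{lemma}
\begin{proof}
Set
\[
I'=[x_0-\rho/2,x_0+\rho/2],\qquad\sigma=q^{-\gamma},\qquad\tau_0=\frac{\rho}{4|c|},\qquad\alpha=i\bar c .
\]
Note that $\im\alpha=c_0>0$. Let $J\subset I'$ be an open interval. Take $\omega_n$, $x_n\to x\in\overline J$, $\nu_n$ and $w_n\to w\ne0$ from Lemma \ref{lem:packet}, and denote the components of $w$ by $w^{(1)}$ and $w^{(2)}$.

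For large $n$, choose $j_n$ with $a_{j_n}^\gamma\omega_n^{\gamma-1}\in[\sigma\tau_0,\tau_0]$. Then $j_n\to\infty$. After passing to a subsequence, we may assume that
\[
a_{j_n}^\gamma\omega_n^{\gamma-1}\to\tau\in[\sigma\tau_0,\tau_0].
\]

Fix an integer $k\ge0$ and a real number $s$. We use the scales $\tilde a_n=a_{j_n+k}$, for which $\tilde a_n^\gamma\omega_n^{\gamma-1}\to\sigma^k\tau$, and the points
\[
z_n=x_n+\frac{s}{\sqrt{\omega_n}}-iy_n,\qquad y_n=\tilde a_n\varphi'(\tilde a_n\omega_n).
\]
By \eqref{eq:y}, $\bar z_n$ converges to $Z_k:=x+\sigma^k\tau\alpha$, which lies in $U\cap S$. Hence $z_n\in U$ for large $n$, and \eqref{eq:limit} gives
\begin{equation}\label{eq:upper}
F_{\tilde a_n}(\bar z_n)\to M(0)A(Z_k).
\end{equation}

At the point $z_n$ itself, the substitution $\xi=\omega_n+\sqrt{\omega_n}\,t$ gives
\[
F_{\tilde a_n}(z_n)=\Pi_n\bigl\langle w_n,\Phi_{\tilde a_n,\omega_n}e^{is\,\cdot}\bigr\rangle,\qquad \Pi_n=\nu_n\sqrt{\omega_n}\,M(\tilde a_n\omega_n)e^{iz_n\omega_n}.
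\]
Since $\nu_n\ge\omega_n^{-N}$, the second limit in \eqref{eq:y} shows that $|\Pi_n|\to\infty$. By Lemma \ref{lem:gauss},
\begin{equation}\label{eq:lower}
\Pi_n^{-1}F_{\tilde a_n}(z_n)\to\langle w,G_ke^{is\,\cdot}\rangle,\qquad G_k(t)=e^{-(\gamma-1)c\sigma^k\tau t^2/2}.
\end{equation}

Lemma \ref{lem:disc} implies $\Pi_n^{-1}E_{\tilde a_n}(z_n)\to0$. Inserting \eqref{eq:upper} and \eqref{eq:lower}, we find
\[
\Bigl\langle\overline{A_1(Z_k)}\,w^{(1)}-\overline{A_2(Z_k)}\,w^{(2)},\ G_ke^{is\,\cdot}\Bigr\rangle=0 .
\]
This holds for every real $s$. The Fourier transform is injective and $G_k$ has no zeros, so
\begin{equation}\label{eq:key}
\overline{A_1(Z_k)}\,w^{(1)}=\overline{A_2(Z_k)}\,w^{(2)},\qquad k=0,1,2,\dots
\end{equation}
The distribution $w$ is nonzero and does not depend on $k$. Apply \eqref{eq:key} to a test function that $w$ does not annihilate. It follows that all the vectors $A(Z_k)$ lie in a single one-dimensional subspace of $\C^2$. In particular,
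\begin{equation}\label{eq:parallel}
A(x+\sigma^k\tau\alpha)\wedge A(x+\tau\alpha)=0,\qquad k=0,1,2,\dots
\end{equation}

The pairs $(x,\tau)\in I'\times[\sigma\tau_0,\tau_0]$ satisfying \eqref{eq:parallel} form a compact set. We have shown that its projection to $I'$ meets the closure of every open subinterval. The projection is therefore all of $I'$. By Lemma \ref{lem:rigid}, $A_1$ and $A_2$ are linearly dependent. By uniqueness of the Fourier transform, so are $u_1$ and $u_2$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\gamma>1$ and $\psi\in\mathcal M_\gamma$, with $H$ and $\kappa$ as in Definition \ref{def:class}. Let $a_j=a_0q^{-j}$, where $a_0>0$ and $q>1$. Let $I$ be a bounded open interval and $D>0$. For each $j\ge0$, let $\Lambda_j\subset\R$ meet every closed subinterval of $I$ of length $Da_j^{\gamma/(\gamma-1)}$. For $f,g\in\mathcal E$, the following are equivalent:
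\begin{itemize}
\item[\rm(i)] $H\widehat f\sim H\widehat g$;
\item[\rm(ii)] $|\W_\psi f(b,a_j)|=|\W_\psi g(b,a_j)|$ for all $j\ge0$ and $b\in\Lambda_j$.
\end{itemize}
If $\kappa\ne0$, then {\rm(i)} means $f\sim g$. If $\kappa=0$, then {\rm(i)} means $f_+\sim g_+$, and the equivalence holds for all $f,g\in L^2(\R)$.
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii) follows from \eqref{eq:W} and the homogeneity of $H$.

(ii)$\Rightarrow$(i). By Lemmas \ref{lem:smooth} and \ref{lem:rough}, $u_1=H\widehat f$ and $u_2=H\widehat g$ are linearly dependent. Exchanging $f$ and $g$ if necessary, write $u_1=\lambda u_2$. If $|\lambda|=1$, we are done. Otherwise, we use the identity
\[
E_{a_j}=(|\lambda|^2-1)|F_{a_j,2}|^2\quad\text{on }\R .
\]
By Lemma \ref{lem:disc}, $F_{a_j,2}\to0$ uniformly on $U\cap\R$. By \eqref{eq:limit}, $T_2$ vanishes on this interval. Lemma \ref{lem:boundary} gives $u_2=0$ and hence $u_1=0$, so (i) holds again.

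If $\kappa=0$, neither (i) nor (ii) changes when $f,g\in L^2(\R)$ are replaced by $f_+,g_+\in\mathcal E$. This proves the last assertion.
\end{proof}

By Example \ref{ex}, the Morlet wavelet corresponds to $\gamma=2$. We obtain the following statement, which includes \eqref{eq:example}.

\begin{corollary}\label{cor}
Let $\psi$ be the Morlet wavelet \eqref{eq:morlet}, and let $a_j$, $I$ and $D$ be as in Theorem \ref{thm:main}. Suppose that $\Lambda_j$ meets every closed subinterval of $I$ of length $Da_j^2$.
\begin{itemize}
\item[\rm(a)] The magnitudes $|\W_\psi f(b,a_j)|$, $b\in\Lambda_j$, $j\ge0$, determine each $f\in\mathcal E$ within $\mathcal E$, up to a global phase.
\item[\rm(b)] The magnitudes $|\W_{\psi_+}f(b,a_j)|$, $b\in\Lambda_j$, $j\ge0$, determine the analytic part of each $f\in L^2(\R)$, up to a global phase.
\end{itemize}
\end{corollary}

\begin{remark}
Corollary \ref{cor}(b) has the same conclusion as \cite[Corollary 2.2]{MW}, where the wavelet is a Cauchy wavelet and the modulus is known on two full lines. Compared with \cite[Theorem 18]{ABW1}, part (a) needs neither a real-valued signal nor a bandlimit. Its samples are denser, but they stay in a bounded interval. Compared with \cite{LNWZ}, it needs neither a companion wavelet nor a bandlimit, but it uses infinitely many scales.
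\end{remark}

\begin{remark}
No finite set of dyadic scales suffices in Corollary \ref{cor}(a), even if all $b\in\R$ are observed. We adapt the two-Gaussian construction of \cite{AW}. Let $\phi(x)=e^{-x^2/2}$ and $s_a=1+a^2$. Formula \eqref{eq:W} gives
\[
\W_\psi\phi(b,a)=C_a\,e^{-b^2/(2s_a)}\Bigl(e^{(t_0^2a^2+2it_0ab)/(2s_a)}-1\Bigr),\qquad C_a>0 .
\]
The last factor has period $2\pi s_a/(|t_0|a)$ in $b$. For finitely many rational scales, these periods have a common multiple $\ell>0$. At each such scale, $\W_\psi\phi(b-\ell,a)$ is a real multiple of $\W_\psi\phi(b,a)$. Hence the signals $\phi\pm i\phi(\cdot-\ell)\in\mathcal E$ have the same magnitudes at these scales, although they do not agree up to a global phase.
\end{remark}

\begin{remark}
The second condition in (W1) cannot be omitted. The Mexican hat wavelet, $\widehat\psi(\xi)=\xi^2e^{-\xi^2/2}$, meets every other requirement of Definition \ref{def:class}. Since it is real, its magnitudes do not distinguish a bandlimited signal from its complex conjugate.
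\end{remark}

\section{Conclusion}

We have shown that the uniqueness problem of Mallat and Waldspurger has a positive answer on the whole space of analytic signals for every wavelet in the classes $\mathcal M_\gamma$, including the Morlet wavelet. Finitely many magnitudes at each fine scale, taken in any fixed time interval, already determine the signal. The argument is qualitative and gives no stability estimate. It also leaves two questions for the Morlet wavelet. We do not know whether gaps of order $a^2$ can be relaxed to $o(a)$. We also do not know whether the moduli at all dyadic scales determine a complex $L^2$ signal with no restriction on either half of its spectrum.

\begin{thebibliography}{99}

\bibitem{Ak} E.~J. Akutowicz, On the determination of the phase of a Fourier integral, I, Trans. Amer. Math. Soc. 83 (1956) 179--192.

\bibitem{ABW1} R. Alaifari, F. Bartolucci, M. Wellershoff, Phase retrieval of bandlimited functions for the wavelet transform, Appl. Comput. Harmon. Anal. 64 (2023) 102--117.

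\bibitem{ABW2} R. Alaifari, F. Bartolucci, M. Wellershoff, Unique wavelet sign retrieval from samples without bandlimiting, Proc. Amer. Math. Soc. Ser. B 11 (2024); arXiv:2302.08129.

\bibitem{ADGT} R. Alaifari, I. Daubechies, P. Grohs, G. Thakur, Reconstructing real-valued functions from unsigned coefficients with respect to wavelet and other frames, J. Fourier Anal. Appl. 23 (2017) 1480--1494.

\bibitem{AW} R. Alaifari, M. Wellershoff, Phase retrieval from sampled Gabor transform magnitudes: counterexamples, Sampl. Theory Signal Process. Data Anal. 20 (2022), article 9.

\bibitem{CF} A. C\'ordoba, C. Fefferman, Wave packets and Fourier integral operators, Comm. Partial Differential Equations 3 (1978) 979--1005.

\bibitem{Fo} G.~B. Folland, Harmonic Analysis in Phase Space, Princeton University Press, 1989.

\bibitem{Fu} H. F\"uhr, Phase retrieval for wavelet transforms in arbitrary dimensions, arXiv:2612.03844 (2026).

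\bibitem{Gr} K. Gr\"ochenig, Foundations of Time-Frequency Analysis, Birkh\"auser, 2001.

\bibitem{GL} P. Grohs, L. Liehr, Phaseless sampling on square-root lattices, Found. Comput. Math. 25 (2025).

\bibitem{LNWZ} B. Liu, M. Ning, L. Wu, Q. Zhang, Phase retrieval of bandlimited signals using a Morlet wavelet and an admissible companion, arXiv:2610.39145 (2026).

\bibitem{MW} S. Mallat, I. Waldspurger, Phase retrieval for the Cauchy wavelet transform, J. Fourier Anal. Appl. 21 (2015) 1251--1309.

\bibitem{Wa} I. Waldspurger, Phase retrieval for wavelet transforms, IEEE Trans. Inform. Theory 63 (2017) 2993--3009.

\end{thebibliography}
\end{document}
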